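# Sequential Quantiles in Constant Time: The Loss of Efficiency under Linear Comparisons and Bounded Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential estimator of the quantile function should absorb each observation in constant time and return any quantile on demand. Hermite series estimators with a fixed number of terms do so at the cost of a lasting bias. We determine, in two models of computation, whether some loss is unavoidable. Risk is integrated squared error on the probability scale, multiplied by the sample size $n$, so that the sample quantile has risk $1/6$. The lower bounds hold locally at every fixed distribution with an almost everywhere continuous density, including the normal.

In the first model an estimator has unlimited memory and exact linear arithmetic. It tests the signs of $c$ linear combinations of the data per observation, and of $o(\sqrt n)$ per query. Its least possible excess risk is positive for every $c$ and equals $2^{-(1+o(1))c}$ as $c\to\infty$. A distribution-free online algorithm attains this exponent, and the same exponent governs exponentially weighted estimation. In the second model an estimator has finitely many real registers and unlimited digital memory, and performs a bounded number of exact elementary operations per observation. No such estimator is efficient. The main tool is a new variance inequality for the empirical distribution of the coordinates of a random point in a polytope.

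## 1. Introduction

Monitoring a data stream often calls for quantiles whose levels are not known in advance. With unrestricted computation the problem is settled. The empirical distribution function (EDF)

$$F_n(x)=\frac1n\sum_{i=1}^n \mathbf 1\{X_i\le x\}$$

is asymptotically minimax [7], and inverting it gives the sample quantiles. Keeping the sample sorted, however, takes order $\log n$ comparisons per observation.

For a level fixed in advance this expense can be avoided. Tierney's stochastic approximation [20] matches the asymptotic variance of the sample quantile in constant time per observation. The P² algorithm [11] and exponentially weighted stochastic approximation [3] also follow preselected levels.

Stephanou, Varughese and Macdonald [19] proposed updating running averages of Hermite functions, from which any quantile can be recovered. Their estimator takes constant time because the number of terms is fixed, and for the same reason it is biased. Quantile sketches [1, 13, 15] control the error on every input. Their worst-case update time has been reduced to $O(\log(1/\varepsilon))$ for relative rank error $\varepsilon$ [10], which is again of order $\log n$ at the statistical scale $\varepsilon=n^{-1/2}$. Limits on memory in one-pass nonparametric estimation are studied in [17].

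This leaves a basic question. **Can an estimator of all quantiles be as accurate as the sample quantile while doing constant work per observation?**

Existing lower bounds do not answer it. Those for multiple selection [5] and for deterministic or randomised algebraic trees [2, 9] concern exact answers. A statistical estimator may miss by $o(\sqrt n)$ ranks, and may fail altogether on improbable samples. Counting possible outputs does not help either, since an efficient estimate can be written in $o(n)$ bits. Moreover, for a well-behaved distribution arithmetic is useful: a single sum can summarise all $n$ observations.

We prove that the answer is no in two models.

1. **Linear comparisons.** With $c$ linear tests per observation and $o(\sqrt n)$ per query, the best local excess risk is positive and equals $2^{-(1+o(1))c}$ (Theorems 1 and 4). On the logarithmic scale, each further comparison halves the loss. The same holds under exponential forgetting (Theorems 2 and 5).
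2. **Bounded recursions.** No recursion with finitely many real registers and boundedly many exact elementary operations per step is efficient, however its state is decoded (Theorem 6). This class contains the Hermite algorithms of [19], with online standardisation, and the algorithms of [3, 11].

The lower bounds need only a small neighbourhood of one distribution with an almost everywhere continuous density. To our knowledge they are new, as is the polytope inequality behind the first (Theorem 3). The matching algorithm is a simple variant of known sketches. Neither model includes unit-cost rounding to a growing number of bits, or unit-cost exact multiplication together with unboundedly many real registers.

Section 2 defines the risk and the models. Section 3 constructs the estimator, and Sections 4 and 5 make it sequential for static and dynamic quantiles. Section 6 proves the lower bounds and Section 7 concludes. Appendix A relates error about the EDF to statistical risk.

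## 2. Background

The letters $a$ and $C$ denote positive constants whose values may change. They are absolute unless a dependence is stated.

### 2.1 Risk and Efficiency

Let $X_1,X_2,\dots$ be i.i.d. with continuous distribution function $F$. The risk of a quantile estimator $\hat q_n$ is

$$R_n(\hat q,F)=n\,E\int_0^1\big(F(\hat q_n(p))-p\big)^2dp .$$

For a distribution function $G$ on $[0,1]$, the integrals $\int(G(u)-u)^2du$ and $\int(G^{-1}(p)-p)^2dp$ are equal. Both are the integral of $2|u-p|$ over the region between the graph of $G$ and the diagonal. Applying this to the image under $F$ of any distribution $\hat F$ gives

$$\int_0^1\big(F(\hat F^{-1}(p))-p\big)^2dp=\int(\hat F-F)^2\,dF. \tag{1}$$

In particular the sample quantile has risk $1/6$.

Call $F_0$ *regular* if it has an almost everywhere continuous density. Let $\mathcal N_\delta$ be the set of $F\ll F_0$ with $|dF/dF_0-1|\le\delta$. The *excess risk* at $F_0$ is

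$$\mathcal E(\hat q,F_0)=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \sup_{F\in\mathcal N_\delta}R_n(\hat q,F)-\frac16 .$$

It is non-negative, by Proposition 2 and Appendix A. An efficient estimator has excess risk zero.

### 2.2 Linear Comparisons

A *linear test* asks whether an affine function of the observations is non-negative. Its coefficients may depend on earlier answers and on independent random coins. The coins and answers form the *transcript*.

The class $\mathcal L(c,F_0)$ consists of the estimators with the following properties.

- Processing $n$ observations takes at most $cn$ tests in expectation, for all large $n$ and all $F$ in some $\mathcal N_\delta$.
- A query at level $p$ takes $o(\sqrt n)$ further tests, uniformly in $p$. It returns an affine function of the observations whose coefficients are determined by $p$ and the transcript.

Memory, exact linear arithmetic, revisiting old observations and all computation on the transcript are free. Rounding an affine quantity to a $w$-bit number costs $O(w)$ tests, after which any function of that number is free. Thus the model also allows nonlinear operations at fixed precision, with exact inputs and accumulators.

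### 2.3 Bounded Recursions

A *bounded recursion* has a state $y_i\in\mathbb R^S$, emits symbols $z_i$ from a finite alphabet, and evolves from a fixed $y_0$ by

$$(y_i,z_i)=\Phi(\alpha_i,y_{i-1},X_i).$$

The parameter $\alpha_i$ has fixed dimension and is any measurable function of $i$, the coins and $z_1,\dots,z_{i-1}$. The estimate is any measurable function of the coins, $y_n$ and $z_1,\dots,z_n$.

The map $\Phi$ is fixed and definable in an o-minimal expansion of the real field [6]. By Wilkie's theorem [21], this includes every program that performs a bounded number of comparisons and exact operations $+,-,\times,\div,\sqrt{\ },\exp,\log$ on $S$ registers at each step. Its constants, and its choice among finitely many program shapes, are carried by $\alpha_i$.

## 3. Estimating Quantiles using Compactors

### 3.1 Cumulative Distribution Function

Fix an integer $c\ge4$ and put $k=2^{c-3}$. Buffer $h=0,1,\dots$ holds up to $k4^h$ items, each of weight $2^h$. Observations enter buffer $0$. A full buffer is sorted and emptied, and a fair coin decides whether its odd or its even positions pass to the next buffer. Let $\tilde F_n$ be the weighted distribution of the stored items.

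Compactors appear in [15], and the random choice is from [1]. Unequal capacities are used in [13], and capacities that grow from the bottom level are used in [18]. The growth factor four makes both the variance and the work summable over levels.

**Proposition 1.** *For every data sequence and every $x$, averaging over the coins gives*

$$E\tilde F_n(x)=F_n(x),\qquad E\big(\tilde F_n(x)-F_n(x)\big)^2\le\frac{2}{kn}.$$

*At most $(c-\tfrac12)n$ comparisons are made. For fixed $c$, the number of stored items is $O(n^{2/3})$.*

*Proof.* Buffer $h$ fills once every $k8^h$ observations. Each compaction changes the total weight at or below $x$ by either $0$ or $\pm2^h$, with conditional mean zero. The total variance is therefore at most $\sum_h 4^hn/(k8^h)=2n/k$.

Merge sort on buffer $0$ costs at most $k\log_2k-k+1$ comparisons, which is at most $\log_2k-\frac12$ per observation. A full buffer $h\ge1$ consists of eight sorted runs. Merging them costs at most three comparisons per item, or $3\cdot2^{-h}$ per observation. The sum is at most $c-\frac12$.

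Finally, buffer $h\ge1$ is empty unless $k8^{h-1}\le n$. ∎

### 3.2 Inverse Cumulative Distribution Function

To answer queries quickly we tabulate $\tilde F_n^{-1}(j/K)$ for $j=1,\dots,K$, and answer level $p$ with entry $\lceil pK\rceil$. The distribution function of this table is within $1/K$ of $\tilde F_n$ everywhere.

Conversely, any quantile estimator yields a distribution function estimator.

**Proposition 2.** *Let $\xi$ be uniform on $(0,1)$ and independent of everything else. Put $p_j=(j-\xi)/K$, and let $\hat F$ give mass $1/K$ to each $\hat q_n(p_j)$. Then*

$$\Big(nE\int(\hat F-F)^2dF\Big)^{1/2}\le R_n(\hat q,F)^{1/2}+\frac{\sqrt n}{K}.$$

*Proof.* The function $F(\hat F^{-1}(p))$ is the increasing rearrangement of the step function with values $F(\hat q_n(p_j))$. Rearrangement does not increase the $L_2$ distance to the identity. On the $j$th step $|p-p_j|\le1/K$. Apply (1) and the triangle inequality, and average over $\xi$. ∎

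## 4. Online Quantile Estimation: Static Quantiles

The algorithm is as follows.

1. Append each arriving observation to a queue, and perform $Cc$ operations of the pending work.
2. The work consists of feeding queued observations to the buffers of Section 3.1.
3. Whenever the number $n'$ of processed observations is a fourth power, it also includes sorting a copy of the buffers and building a table with $K=\lceil n'^{2/3}\rceil$.
4. Answer queries from the latest completed table.

**Theorem 1.** *For each integer $c\ge4$, this algorithm uses $O(c)$ operations per observation in the worst case and $O(1)$ per query. For fixed $c$ and large $n$, it stores $O(n^{2/3}\log n)$ words and makes at most $cn$ comparisons of observations. Moreover*

$$\limsup_{n\to\infty}\ \sup_{F\text{ continuous}}R_n(\hat q,F)\le\frac16+2^{4-c}.$$

*Proof.* Pad each task to its worst-case duration, so that the schedule is deterministic. The table at time $j^4$ costs $O(j^{8/3}\log j)=o(j^3)$ operations, while successive tables are at least $j^3$ observations apart.

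By the proof of Proposition 1, the work generated by observations $n_1+1,\dots,n$ is at most $Cc(n-n_1)+O(n^{2/3}\log n)$. The last term allows for one extra compaction at each level and one extra table. The backlog is therefore $O(n^{2/3}\log n)$, and the latest table refers to a deterministic sample size $n'=n-o(n)$. The tables add $o(n)$ comparisons in total.

By Proposition 1,

$$n'E\int(\tilde F_{n'}-F)^2dF\le\frac16+\frac2k .$$

Tabulation changes the distribution function by $O(n^{-2/3})$. Now apply (1). ∎

### 4.1 Selection of $c$

The value of $c$ can be chosen from the tolerable loss alone, without knowledge of $F$ or $n$.

Any time budget that tends to infinity, however slowly, permits full efficiency. Start a new copy of the algorithm with $c$ increased by one, and run it alongside the old copy. Switch once the new copy's risk, normalised by the full sample size, is guaranteed to stay below $1/6+2^{5-c}$. Theorem 1 shows that this happens after a deterministic time. Repeat at sufficiently sparse times.

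## 5. Online Quantile Estimation: Dynamic Quantiles

For a changing stream, the counterpart of the EDF is

$$F^\lambda_n(x)=(1-\lambda)F^\lambda_{n-1}(x)+\lambda\mathbf 1\{X_n\le x\},\qquad F_1^\lambda=F_1 .$$

The exponentially weighted Hermite coefficients of [19] are integrals against $F_n^\lambda$. Sketches of it are studied in [4]. Its sampling variance is of order $\lambda$, and a drift of order $\lambda^{3/2}$ per step produces a squared bias of that order.

Divide the stream into blocks of length $B=\lceil\lambda^{-4/5}\rceil$, and put $J=\lceil\log(1/\lambda)/(\lambda B)\rceil$. While a block arrives, do the following.

1. Compress the preceding block as in Section 3.1.
2. Mix the last $J$ compressed blocks, newest first, with weights proportional to $(1-\lambda)^{jB}$ for $0\le j<J$.
3. Tabulate the mixture with $K=\lceil\lambda^{-2/3}\rceil$.

Let $\hat F_n$ be the distribution of the latest completed table.

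**Theorem 2.** *Fix an integer $c\ge4$. For small $\lambda$, this algorithm uses $O(c)$ operations per observation, $O(1)$ per quantile query, and at most $(c-\frac14)B$ comparisons per block.*

*Suppose that the $X_i$ are independent and that their distribution functions satisfy $\sup_x|F^{(i+1)}(x)-F^{(i)}(x)|=O(\lambda^{3/2})$. Then, as $\lambda\to0$, uniformly in $x$ and $n\ge\lambda^{-2}$,*

$$E\big(\hat F_n(x)-F_n^\lambda(x)\big)^2\le\big(2^{3-c}+o(1)\big)\lambda .$$

*Proof.* The mixture has $O(JB^{2/3})=O(\lambda^{-11/15}\log(1/\lambda))$ items. Sorting and tabulating it takes $o(B)$ operations. Proposition 1 now gives the time bounds.

Let $w_i$ be the weight of $X_i$ in $F_n^\lambda$, and let $\tilde w_i$ be its weight in the mixture before compression. Within the $J$ blocks, $\tilde w_i=w_i(1+O(\lambda B))$. The omitted observations are at most $2B$ recent ones, and old ones of total weight at most $\lambda$. Hence $d_i=\tilde w_i-w_i$ satisfies

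$$\sum d_i=0,\qquad \sum d_i^2=o(\lambda),\qquad \sum|d_i|(n-i)=o(1/\lambda).$$

So $\sum d_i\mathbf 1\{X_i\le x\}$ has variance $o(\lambda)$ and mean $o(\lambda^{1/2})$.

By Proposition 1, compression adds a variance of at most $(2/k)\sum\tilde w_i^2=(1+o(1))\lambda/k$. Tabulation adds an error of at most $\lambda^{2/3}$. ∎

## 6. Limits on the Quality of CDF and Quantile Estimates

Given a transcript of linear tests, the sample lies in a polytope. We first show that a polytope with few facets cannot fix the EDF much more precisely than a cube of the same volume does.

### 6.1 A Variance Inequality for Polytopes

**Theorem 3.** *Let $P\subset[0,1]^n$ be a polytope with non-empty interior, defined by $m$ non-constant affine inequalities that include the $2n$ defining the cube. Let $U$ be uniform on $P$, let $\omega_i\in[\frac12,1]$, and put $N(u)=\sum_i\omega_i\mathbf 1\{U_i\le u\}$. Then*

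$$\eta:=\frac1n\int_0^1\operatorname{Var}N(u)\,du\ \ge\ a\Big(\frac nm\Big)^2\operatorname{vol}(P)^{1/n}.$$

For a cube of side $s$ and unit weights, $\eta=s/6$. The exponent of the volume is therefore exact.

The proof uses the Hessian of the logarithmic barrier, familiar from interior point methods and the Dikin walk [12, 16]. It supplies vector fields along which $U$ can move within $P$. A first integration by parts turns such a motion into variance. A second shows that the available motions cannot all avoid the high frequency components of $N$.

*Proof.* Write the inequalities as $g_j\ge0$. On the interior of $P$ set

$$b_j=\frac{\nabla g_j}{g_j},\qquad H=\sum_jb_jb_j^\top\succeq I .$$

For an integer $M\ge1$ put

$$G=M^2I+H,\qquad R=M^2G^{-1},\qquad \kappa=\kappa(M)=\frac1nE\operatorname{tr}R .$$

Then $0\preceq R\preceq I$. The matrix with rows $\beta_j^\top$, where $\beta_j=G^{-1/2}b_j$, has operator norm at most one. The derivative of $R$ in direction $v$ is

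$$\partial_vR=2M^2G^{-1}\Big(\sum_j(b_j\cdot v)\,b_jb_j^\top\Big)G^{-1}. \tag{2}$$

We shall use the following fact. If a smooth field $\zeta$ on the interior of $P$ has $\operatorname{div}\zeta$ and $\zeta^\top G\zeta$ bounded, then

$$E\operatorname{div}\zeta=0. \tag{3}$$

Indeed, $|\nabla g_j\cdot\zeta|=O(g_j)$. The flux through the boundary of $\{\min_jg_j\ge\tau\}$ therefore vanishes as $\tau\to0$.

*Step 1: a variance bound at each frequency.* For $0\le\nu\le M$ define

$$\Lambda=\operatorname{diag}(\omega_i\cos\pi\nu x_i),\qquad Y=R^{1/2}\Lambda R^{1/2},\qquad y_\nu=\frac1nE\|Y\|^2\in[0,1],$$

where $\|\cdot\|$ is the Hilbert–Schmidt norm. For $\nu\ge1$ also define

$$f_\nu(x)=\sum_i\frac{\omega_i\cos\pi\nu x_i}{\pi\nu},\qquad V=R\nabla f_\nu,\qquad Q=\nabla f_\nu\cdot V .$$

We have $|V|^2\le Q\le n$ and $V^\top GV=M^2Q$. By (2), the Jacobian $DV$ satisfies

$$G^{1/2}(DV)G^{-1/2}=-\pi\nu Y+2Z,\qquad Z=\sum_j(b_j\cdot V)\beta_j\beta_j^\top, \tag{4}$$

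and $\|Z\|^2\le\sum_j(b_j\cdot V)^2\le M^2Q$.

Apply (3) to the fields $V$, $f_\nu V$ and $(\operatorname{div}V)V-(DV)V$. The boundedness conditions follow from (4). The last field has divergence $(\operatorname{div}V)^2-\operatorname{tr}((DV)^2)$. We obtain

$$E\operatorname{div}V=0,\qquad E[f_\nu\operatorname{div}V]=-EQ,$$

$$E(\operatorname{div}V)^2=E\|2Z-\pi\nu Y\|^2\le36M^2n .$$

By the Cauchy–Schwarz inequality,

$$\operatorname{Var}f_\nu\ge\frac{(EQ)^2}{36M^2n}. \tag{5}$$

*Step 2: a lower bound for $EQ$.* Let $r=\sum_i(\partial_iR)e_i$, where the $e_i$ are the coordinate vectors. By (2),

$$r=2M^2G^{-1/2}\sum_j|\beta_j|^2\beta_j .$$

Since $|\beta_j|\le1$ and $\sum_j|\beta_j|^2\le n$, we have $|r|\le2M\sqrt n$. Differentiating and using (4),

$$\operatorname{div}(R\Lambda V)=-\pi\nu\|Y\|^2+2\operatorname{tr}(YZ)+r\cdot\Lambda V-\pi\nu\sum_iR_{ii}\,\omega_i\sin(\pi\nu x_i)V_i .$$

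The last three terms have total absolute value at most $(4+\pi)M\sqrt{nQ}$. The field $R\Lambda V$ satisfies the conditions of (3), so

$$\pi\nu\,n\,y_\nu\le8M\sqrt{n\,EQ}.$$

Combining this with (5) gives

$$\operatorname{Var}f_\nu\ge\frac{an}{M^2}\Big(\frac{\nu y_\nu}{M}\Big)^4. \tag{6}$$

*Step 3: summing over frequencies.* The kernel

$$1+2\sum_{\nu=1}^{M-1}\Big(1-\frac\nu M\Big)\cos\pi\nu u\,\cos\pi\nu v$$

is the average of the Fejér kernel at $\pi(u-v)$ and at $\pi(u+v)$. It is non-negative, and it is at least $M/2$ when $u=v$. Also

$$\|Y\|^2=\sum_{i,l}R_{il}^2\,\omega_i\omega_l\cos\pi\nu x_i\cos\pi\nu x_l .$$

Summing with the Fejér weights and discarding the terms $i\ne l$ gives

$$2\sum_{\nu=0}^{M-1}y_\nu\ge\frac{M}{8n}E\sum_iR_{ii}^2\ge\frac{M\kappa^2}{8}.$$

Put $t=\kappa^2/64$, so that $\sum_{\nu<M}y_\nu\ge4Mt$. Suppose that $Mt\ge1$. The indices $\nu<Mt$ contribute at most $2Mt$ to this sum, and those with $y_\nu<t$ contribute at most $Mt$. At least $Mt$ indices therefore have both $\nu\ge Mt$ and $y_\nu\ge t$.

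Up to an additive constant, $f_\nu(U)$ equals $\int_0^1N(u)\sin\pi\nu u\,du$. Bessel's inequality gives $n\eta\ge2\sum_\nu\operatorname{Var}f_\nu$, so (6) yields $\eta\ge at^9/M$. Including the case $Mt<1$, we conclude that

$$\kappa(M)\le8M^{-1/2}+C(\eta M)^{1/18}. \tag{7}$$

*Step 4: summing over scales.* Clearly $\eta>0$, and we may assume $\eta<1$. For $h\ge1$,

$$\sum_{s\ge0}\frac{h}{4^s+h}\le\frac12\log_2h+3 .$$

Applying this to the eigenvalues of $H$ gives

$$\sum_{s\ge0}\big(1-\kappa(2^s)\big)\le\frac1nE\log_2\sqrt{\det H}+3 .$$

By (7), the sum of $\kappa(2^s)$ over $0\le s<\lceil\log_2(1/\eta)\rceil$ is at most $C$. Therefore

$$\log\frac1\eta\le\frac1nE\log\sqrt{\det H}+C. \tag{8}$$

*Step 5: the determinant.* Put $\mu_j=Eg_j(U)$ and $L=\sum_j|\log(g_j/\mu_j)|$. Each $g_j(U)$ is non-negative and log-concave. For any such variable, $\Pr(g_j(U)\le t\mu_j)\le Ct$ for all $t>0$ [14]. Together with Markov's inequality this gives $EL\le Cm$.

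By the Cauchy–Binet formula,

$$\sqrt{\det H}\le\sum_{|A|=n}\frac{|\det(\nabla g_j)_{j\in A}|}{\prod_{j\in A}g_j}.$$

Put $\theta=n/m$. In each non-zero term, change variables to $(g_j)_{j\in A}$ and keep only the factors of $e^{-\theta L}$ with $j\in A$. This gives

$$\int_P\sqrt{\det H}\,e^{-\theta L}dx\le\binom mn\Big(\int_0^\infty e^{-\theta|\log s|}\frac{ds}s\Big)^n\le\Big(\frac{2em^2}{n^2}\Big)^n .$$

Jensen's inequality now shows that

$$E\log\sqrt{\det H}\le-\log\operatorname{vol}(P)+2n\log\frac mn+Cn .$$

Substituting in (8) completes the proof. ∎

### 6.2 Estimators Based on Linear Comparisons

**Proposition 3.** *Let $F_0$ be regular and $\varepsilon>0$. There are $a,\delta>0$ and $n_0$, depending only on $F_0$ and $\varepsilon$, with the following property. Let $n\ge n_0$, $c\ge1$, $F\in\mathcal N_\delta$ and $\omega_i\in[\frac12,1]$. If $\mathcal T$ is the transcript of at most $cn$ linear tests in expectation, then*

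$$E\int\operatorname{Var}\Big(\sum_i\omega_i\mathbf 1\{X_i\le x\}\,\Big|\,\mathcal T\Big)dF_0(x)\ge a\,n\,2^{-(1+\varepsilon)c}.$$

*Proof.* Choose $\delta<1/4$ with $(1-4\delta)^{-1}\le1+\varepsilon/2$. The lower dyadic step approximations to the density of $F_0$ increase to it almost everywhere. Hence there are disjoint intervals $I_1,\dots,I_r$ of equal length, and numbers $\pi_s>0$, such that

$$F_0\ge\sum_s\pi_s\operatorname{Unif}(I_s)\ \text{ as measures},\qquad\sum_s\pi_s\ge1-\delta .$$

Thus $F$ is a mixture of these uniform laws, with weights $(1-\delta)\pi_s$, and a remainder.

Reveal the coins, the mixture label of every observation, and the values of those drawn from the remainder. Extra conditioning can only reduce the expected variance. Let $n'$ be the number of other observations. Their relative positions in their intervals are uniform on $[0,1]^{n'}$. Given the transcript, they are uniform on a polytope $P$ with $m\le2n'+T$ inequalities, where $T$ is the number of tests.

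For large $n$, the event $A=\{n'\ge(1-3\delta)n\}$ has probability at least $1-\delta$. On conditioning on $A$,

$$E[T/n'\mid A]\le c':=(1+\varepsilon/2)c .$$

The entropy of the leaf of a binary tree is at most its expected depth. Applied conditionally on the revealed information, this gives

$$E\big[-\log_2\operatorname{vol}(P)/n'\,\big|\,A\big]\le c'.$$

By Jensen's inequality,

$$E\Big[\Big(\frac{n'}m\Big)^2\operatorname{vol}(P)^{1/n'}\,\Big|\,A\Big]\ge\frac{2^{-c'}}{(c'+2)^2}.$$

Let $N_s(u)$ be the total weight of the observations with label $s$ and relative position at most $u$. At the corresponding point $x\in I_s$, the weighted count in the proposition differs from $N_s(u)$ by a revealed quantity. With all variances now conditional,

$$\sum_s\pi_s\int_0^1\operatorname{Var}N_s(u)\,du\ge\frac{\min_s\pi_s}{r}\int_0^1\operatorname{Var}\Big(\sum_sN_s(u)\Big)du .$$

Apply Theorem 3, and absorb the factor $(c'+2)^{-2}$ into the remaining $\varepsilon/2$ of the exponent. ∎

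We can now prove the main result.

**Theorem 4.** *Let $F_0$ be regular and $\varepsilon>0$. There is $a=a(F_0,\varepsilon)>0$ such that, for every $c\ge1$ and every $\hat q\in\mathcal L(c,F_0)$,*

$$\mathcal E(\hat q,F_0)\ge a\,2^{-(1+\varepsilon)c}.$$

*Consequently no estimator in any $\mathcal L(c,F_0)$ is efficient at $F_0$, and*

$$\lim_{c\to\infty}\ \frac1c\,\log_2\inf_{\hat q\in\mathcal L(c,F_0)}\mathcal E(\hat q,F_0)=-1 .$$

*Proof.* Queries cost $o(\sqrt n)$ tests. We can therefore choose $K$ with $K/\sqrt n\to\infty$ such that $K$ queries and $O(K\log n)$ further tests cost $o(n)$ in total. Form $\hat F$ as in Proposition 2, starting each query from the state at time $n$.

Divide the line into $n^2$ intervals of equal $F_0$-probability. Locate each atom of $\hat F$ by binary search, and move it to the right endpoint of its interval, which may be $+\infty$. This changes $\hat F$ by $O(1/n)$ in $L_2(F)$, uniformly over $F\in\mathcal N_\delta$.

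The rounded estimator $\hat F'$ is a function of a transcript of at most $(c+1)n$ tests in expectation. Proposition 3 gives, for large $n$ and small $\delta$,

$$\inf_{F\in\mathcal N_\delta}nE\int(\hat F'-F_n)^2dF_0\ge a\,2^{-(1+\varepsilon)c}.$$

By Proposition 5 in Appendix A, the local risk of $\hat F'$ exceeds $1/6$ by at least this amount. Proposition 2 transfers the bound to $\hat q$. The limit follows on combining this with Theorem 1. ∎

**Remark.** For uniform data, Theorem 3 and the entropy bound apply directly. For all $n$ and $c$, every $\hat F$ determined by $cn$ tests on average satisfies

$$nE\int_0^1(\hat F-F_n)^2dx\ge\frac{a\,2^{-c}}{(c+2)^2}.$$

A root mean squared rank error $\rho\ge1$ therefore requires $\log_2(n/\rho^2)-O(\log\log n)$ tests per observation.

Forgetting does not change the exponent, even when the stream happens to be stationary.

**Theorem 5.** *Let the stream be i.i.d. from a regular $F_0$. Fix $c\ge1$ and $\varepsilon>0$, and put $W=\lfloor1/(2\lambda)\rfloor$. Suppose that an algorithm makes at most $cW$ linear tests in any $W$ consecutive steps. Suppose that its estimate $\hat F_n$ consists of $O(\lambda^{-2/3})$ equal atoms, each an affine function of the data determined by the transcript. Then, for small $\lambda$ and all $n>W$,*

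$$E\int(\hat F_n-F_n^\lambda)^2dF_0\ge a(F_0,\varepsilon)\,2^{-(1+\varepsilon)c}\,\lambda .$$

*Proof.* Regard all but the last $W$ observations as coins. The last $W$ have weights $\lambda\omega_i$ in $F_n^\lambda$, with $\omega_i\in[\frac12,1]$.

Round the atoms as above, using $W^2$ intervals. This costs $o(W)$ tests and changes $\hat F_n$ by at most $1/W$ in $L_2(F_0)$. By Proposition 3, the rounded estimate has mean squared error at least $a\lambda^2W2^{-(1+\varepsilon)c}$. The triangle inequality finishes the proof. ∎

For small $\lambda$, the algorithm of Theorem 2 meets these hypotheses. Its exponent is therefore optimal.

### 6.3 Estimators Based on Bounded Recursions

Exact nonlinear arithmetic produces curved level sets, so Theorem 3 no longer applies. When the state has bounded dimension we can instead work with short blocks.

For $x\in[0,1]^d$ write $N_x(u)=\sum_i\mathbf 1\{x_i\le u\}$.

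**Proposition 4.** *Let $\Gamma_\alpha$ be a definable family of maps from $(0,1)^d$ to the product of $\mathbb R^{d-1}$ and a finite set. Let $U$ be uniform on the cube. There is $v>0$ such that, for every $\alpha$,*

$$E\int_0^1\operatorname{Var}\big(N_U(u)\mid\Gamma_\alpha(U)\big)\,du\ge v .$$

*Proof.* We use three standard properties of o-minimal structures [6]. Definable families admit definable selections. Definable maps are $C^1$ outside sets of lower dimension, uniformly in families. The members of a definable family have a uniformly bounded number of connected components.

Where $\Gamma_\alpha$ is $C^1$, select a unit vector $\xi(x)$ in the kernel of its derivative. Where $\xi$ is $C^1$ with negative divergence, reverse it. Partition the unit sphere into finitely many definable sets of diameter at most $1/2$.

Removing the singular sets and the boundaries of these cases, we obtain a definable family of compact sets $\Sigma_\alpha\subset[0,1]^d$ of dimension less than $d$. We include in $\Sigma_\alpha$ the boundary of the cube and its intersections with the hyperplanes $x_i=x_j$. On each component of the complement:

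- $\xi$ is $C^1$ and $\operatorname{div}\xi\ge0$;
- the values of $\xi$ have diameter at most $1/2$;
- $\Gamma_\alpha$ is constant along the flow of $\xi$.

The points within $3\rho$ of $\Sigma_\alpha$ have volume $O(\rho)$, uniformly in $\alpha$, by the following standard count [22]. Take a grid of mesh $\rho$ with no vertex on $\Sigma_\alpha$. If a cell meets $\Sigma_\alpha$, choose a face of least dimension $j\ge1$ that does so. This face contains a whole component of the intersection of $\Sigma_\alpha$ with a $j$-dimensional grid flat. There are $O(\rho^{j-d})$ relevant flats, each with boundedly many components. Thus $O(\rho^{1-d})$ cells meet $\Sigma_\alpha$.

Fix $\rho$ so that the set $A$ of points of the cube farther than $3\rho$ from $\Sigma_\alpha$ has volume at least $1/2$ for every $\alpha$. For $x\in A$, follow the flow for time $\rho$ to a point $x'$. The map $x\mapsto x'$ is injective, has Jacobian at least one, and preserves $\Gamma_\alpha$.

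We have $\rho/2\le|x'-x|\le\rho$, and the coordinates of $x$ are more than $2\rho$ apart. Consequently

$$\int_0^1(N_x-N_{x'})^2du=\sum_i|x_i-x_i'|\ge\frac\rho2 .$$

Let $e(x)$ be the squared $L_2$ distance from $N_x$ to its conditional mean given $\Gamma_\alpha(x)$. The points $x$ and $x'$ share this mean, so $e(x)+e(x')\ge\rho/4$. Integrating over $A$ and using the Jacobian bound gives $2Ee(U)\ge\rho/8$. ∎

**Theorem 6.** *For every update map $\Phi$ as in Section 2.3 and every regular $F_0$, there is $a=a(\Phi,F_0)>0$ such that every bounded recursion with this update map has $\mathcal E(\hat q,F_0)\ge a$. No restriction on query time is needed.*

*Proof.* Choose an interval $I$ and $\pi_0>0$ with $F_0\ge\pi_0\operatorname{Unif}(I)$. Each $F\in\mathcal N_{1/2}$ is a mixture that gives weight $\pi_0/2$ to $\operatorname{Unif}(I)$. Cut the stream into blocks of $d=S+1$ observations. Call a block *pure* if all of its observations come from this component.

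Reveal the coins, the labels, all symbols $z_i$, the state at the end of each block, and every observation outside the complete pure blocks. The estimate is a function of this information.

Each block affects the future only through its revealed outputs. The blocks are therefore conditionally independent, and their conditional variances add. Given the past, the outputs of a pure block are $\Gamma_\alpha(U)$, where $U$ is uniform after rescaling $I$. Here $\alpha$ lists the incoming state and the parameters for each of the finitely many possible symbol strings in the block. These maps form one definable family.

The expected number of pure blocks is $\lfloor n/d\rfloor(\pi_0/2)^d$. By Proposition 4, every estimate $\hat F$ formed from the revealed information satisfies

$$nE\int(\hat F-F_n)^2dF_0\ge\frac{\lfloor n/d\rfloor}{n}\Big(\frac{\pi_0}2\Big)^d\pi_0v .$$

Apply Proposition 2 with $K=n$, and then Proposition 5. ∎

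## 7. Conclusion

Constant time does not force the lasting bias of a truncated series. Arbitrary quantiles of any continuous distribution can be estimated at the root-$n$ rate, with constant worst-case update and query times.

In both models studied here, constant time does force a loss of efficiency, already near a single normal distribution. For linear comparisons the optimal loss is $2^{-(1+o(1))c}$, for static and for exponentially weighted estimation. For bounded recursions the loss is positive whatever basis functions, weights or decoding rule are used, provided the update map is of the kind defined in Section 2.3.

We have not determined the subexponential factor in Theorem 4. Nor have we proved a local lower bound for programs that combine exact unit-cost multiplication with unboundedly many real registers.

## Appendix A. Error about the EDF and Excess Risk

The following argument uses the score identity behind the van Trees inequality [8].

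**Proposition 5.** *Let $F_0$ be continuous, and let $\hat F_n$ be possibly randomised estimators with values in $[0,1]$. Suppose that, for some $\delta>0$ and $b\ge0$,*

$$\liminf_n\ \inf_{F\in\mathcal N_\delta}nE\int(\hat F_n-F_n)^2dF_0\ge b .$$

*Then, for every $\delta'>0$,*

$$\liminf_n\ \sup_{F\in\mathcal N_{\delta'}}nE\int(\hat F_n-F)^2dF\ge\frac16+b .$$

*Proof.* Work in $L_2(F_0)$, with $e_j=\sqrt2\cos(\pi jF_0)$ and the orthonormal basis $s_j=\sqrt2\sin(\pi jF_0)$. Fix $J>4$ and define

$$\rho_\theta=\frac{dF_\theta}{dF_0}=1+\sum_{j\le J}\theta_je_j .$$

Give the $\theta_j$ independent prior densities $n^{1/4}\cos^2(\pi n^{1/4}\theta_j/2)$ on $|\theta_j|\le n^{-1/4}$. Each has Fisher information $\pi^2\sqrt n$, and $\rho_\theta\to1$ uniformly. Expectations below include the prior.

Put $D=\sqrt n(\hat F_n-F_n)$ and $Q=\sqrt n(F_n-F_\theta)$. Then $E\|Q\|^2\to1/6$. Integration by parts gives

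$$\langle Q,s_j\rangle=\frac1{\pi j\sqrt n}\sum_i\big(e_j(X_i)-E_\theta e_j\big).$$

In particular $\sum_{j>J}E\langle Q,s_j\rangle^2\le1/J$.

For $j\le J$, the logarithmic derivative of the joint density of $\theta$ and the data is

$$S_j=\sum_i\frac{e_j(X_i)}{\rho_\theta(X_i)}+\partial_j\log(\text{prior density}).$$

The prior density vanishes at its endpoints, so $E[S_j\mid\text{data, coins}]=0$. Since $D$ is a statistic, $E[\langle D,s_j\rangle S_j]=0$.

Given $\theta$, the summands in $S_j$ and in $\pi j\sqrt n\,\langle Q,s_j\rangle$ are centred and differ uniformly by $O(n^{-1/4})$. The prior term has variance $O(\sqrt n)$. Hence $n^{-1/2}S_j-\pi j\langle Q,s_j\rangle\to0$ in mean square. For large $n$ it follows that

$$|E\langle D,Q\rangle|\le\gamma\,(E\|D\|^2)^{1/2},\qquad\gamma=2J^{-1/2}<1 .$$

Therefore

$$E\|D+Q\|^2\ge\frac16-o(1)+(1-\gamma)E\|D\|^2-\gamma .$$

Replacing $dF_0$ by $dF_\theta$ in the loss changes it by a factor tending to one. For large $n$, the prior is supported in both $\mathcal N_\delta$ and $\mathcal N_{\delta'}$. The supremum of the risk is at least its prior average. Let $n\to\infty$ and then $J\to\infty$. ∎

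## References

1. Agarwal, P. K., Cormode, G., Huang, Z., Phillips, J. M., Wei, Z. and Yi, K. (2013). Mergeable summaries. *ACM Trans. Database Syst.* **38**.
2. Ben-Or, M. (1983). Lower bounds for algebraic computation trees. *Proc. STOC*.
3. Chen, F., Lambert, D. and Pinheiro, J. C. (2000). Incremental quantile estimation for massive tracking. *Proc. KDD*.
4. Cormode, G., Korn, F. and Tirthapura, S. (2008). Exponentially decayed aggregates on data streams. *Proc. ICDE*.
5. Dobkin, D. and Munro, J. I. (1981). Optimal time minimal space selection algorithms. *J. ACM* **28**.
6. van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
7. Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27**.
8. Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**.
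9. Grigoriev, D., Karpinski, M., Meyer auf der Heide, F. and Smolensky, R. (1996). A lower bound for randomized algebraic decision trees. *Proc. STOC*.
10. Ivkin, N., Liberty, E., Lang, K., Karnin, Z. and Braverman, V. (2019). Streaming quantiles algorithms with small space and update time. arXiv:1907.00236.
11. Jain, R. and Chlamtac, I. (1985). The P² algorithm for dynamic calculation of quantiles and histograms without storing observations. *Comm. ACM* **28**.
12. Kannan, R. and Narayanan, H. (2012). Random walks on polytopes and an affine interior point method for linear programming. *Math. Oper. Res.* **37**.
13. Karnin, Z., Lang, K. and Liberty, E. (2016). Optimal quantile approximation in streams. *Proc. FOCS*.
14. Latała, R. (1999). On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis*, MSRI Publ. **34**.
15. Manku, G. S., Rajagopalan, S. and Lindsay, B. G. (1998). Approximate medians and other quantiles in one pass and with limited memory. *Proc. SIGMOD*.
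16. Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.
17. Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.
18. Shetty, A., Dwivedi, R. and Mackey, L. (2022). Distribution compression in near-linear time. *Proc. ICLR*.
19. Stephanou, M., Varughese, M. and Macdonald, I. (2017). Sequential quantiles via Hermite series density estimation. *Electron. J. Stat.* **11**. arXiv:1507.05073.
20. Tierney, L. (1983). A space-efficient recursive procedure for estimating a quantile of an unknown distribution. *SIAM J. Sci. Statist. Comput.* **4**.
21. Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* **9**.
22. Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Math. **1834**, Springer.
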